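# Optimal convergence factor of parallel scale-splitting methods with inexact solvers for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh's two-step scale-splitting (TSCSP) method reduces $(W+iT)z=b$, with $W$ and $T$ symmetric positive definite, to real systems with matrices $\alpha W+T$ and $W+\alpha T$. Suppose that fixed linear inner solvers, with convergence factors $0<\sigma_k<1$, are given for finitely many matrices $\alpha_kW+T$, $\alpha_k>0$. We consider all deterministic methods that apply these solvers in parallel steps, to any number of vectors per step, with products by $W$ and $T$ free of charge. We show that the optimal worst-case convergence factor per step, in the energy norm and uniformly in the dimension, is exactly the value of a scalar Nevanlinna–Pick problem. It is attained by a multipreconditioned Galerkin method with growing block size. We compute it in closed form for one matrix and for the TSCSP pair with equal factors. If all $\sigma_k=\sigma$, its infimum over all choices of matrices is $\sqrt\sigma$.

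## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD), and consider
$$Az=(W+iT)z=b. \tag{1.1}$$
Building on the scale-splitting (SCSP) method of Hezari et al. [2], Salkuyeh [1] proposed the following scheme.

**The TSCSP iteration method.** Choose $\alpha>0$ and $z^{(0)}$, and for $j=0,1,\dots$ solve
$$\begin{aligned}(\alpha W+T)z^{(j+1/2)}&=i(W-\alpha T)z^{(j)}+(\alpha-i)b,\\ (W+\alpha T)z^{(j+1)}&=i(\alpha W-T)z^{(j+1/2)}+(1-\alpha i)b.\end{aligned}$$

With exact solves, this converges for every $\alpha>0$ [1]. Salkuyeh and Siahkolaei [3] added a second parameter and studied inner conjugate gradient iterations. The PMHSS method [4] and the method of Axelsson and Kucherov [5] have convergence factors bounded independently of $W$ and $T$ when their real subsystems are solved exactly. Preconditioned iterations for complex shifts were studied by McLean and Thomée [6].

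For large problems one usually has only a preconditioner, such as a multigrid cycle, for each subsystem. We ask how fast (1.1) can then be solved, whatever the organization of the inner and outer iterations.

Let the solver for $\alpha_kW+T$ have convergence factor $\sigma_k\in(0,1)$, $k=1,\dots,m$, in the sense of Section 2. Put
$$q=\sqrt2-1,\qquad a_k=\frac{1-\sqrt{\alpha_k}}{1+\sqrt{\alpha_k}},$$
$$p=\max\{|\tau(iq)|:\ \tau\in\mathcal S,\ \ |\tau(a_k)|\le\sigma_k,\ k=1,\dots,m\}, \tag{1.2}$$
where $\mathcal S$ is the set of holomorphic functions bounded by $1$ in the unit disc $\mathbb D$. We prove that the smallest worst-case relative error $E_r$ of a deterministic method with $r$ parallel steps satisfies
$$\tfrac12\,p^r\le E_r\le C(r+1)\,p^r, \tag{1.3}$$
where $C$ depends only on the $\alpha_k$ and $\sigma_k$. Hence $p$ is the exact optimal convergence factor. To our knowledge, neither inequality was known.

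The method behind the upper bound is a variant of multipreconditioning, introduced by Bridson and Greif [7] and developed in [8] and, for shifted systems, in [9]. Our contribution there is the sharp rate. Its proof uses the exponential weights of Combes and Thomas [13].

The lower bound uses a resisting oracle in the manner of Nemirovski and Yudin [10]. The recent lower bounds in [11, 12] also cover randomized methods, but they count products with a single matrix and do not include preconditioners. Extremal problems like (1.2) are classical in the extrapolation of analytic functions from inexact data [14, 15].

Throughout, $M=W+T$ and $K=W-T$. For SPD $P$ we write $\|x\|_P=(x^*Px)^{1/2}$, and use the same symbol for the induced operator norm. Inequalities between symmetric matrices refer to the Loewner order.

Section 2 defines the methods. Sections 3 and 4 prove the two halves of (1.3). Section 5 evaluates $p$, Section 6 gives examples, and Section 7 concludes.

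## 2. Parallel scale-splitting methods

For $a\in\mathbb D$, set
$$H(a)=(1-a)^2W+(1+a)^2T=(1+a^2)M-2aK.$$
Then $H_k:=H(a_k)$ is a positive multiple of $\alpha_kW+T$. Since $q=\tan(\pi/8)$, we have $H(iq)=(1-iq)^2A$. Relative errors are unaffected by this scalar, so in Sections 2–4 we solve $H(iq)z=b$.

The numbers $(1\pm a)/(1\mp a)$ have positive real part. Therefore
$$\operatorname{Re}\frac{x^*H(a)x}{1-a^2}>0\qquad(a\in\mathbb D,\ x\ne0). \tag{2.1}$$
Since $-M<K<M$, we also have
$$\operatorname{Re}\,x^*H(iq)x=(1-q^2)\|x\|_M^2,\qquad \|H(iq)x\|_{M^{-1}}\le(1+q^2)\|x\|_M. \tag{2.2}$$

Let $\kappa_k=\big(\frac{1+\sigma_k}{1-\sigma_k}\big)^2$. An *inner solver with factor $\sigma_k$* is a real matrix $R_k$ of one of two types, the type being fixed for each $k$.

- **Type I.** $R_k$ is SPD and $\lambda_{\max}(R_kH_k)/\lambda_{\min}(R_kH_k)\le\kappa_k$. Then $\sigma_k$ is the usual factor of the preconditioned conjugate gradient (PCG) method.
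- **Type II.** $\|I-R_kH_k\|_{H_k}\le\sigma_k$, where $R_k$ need not be symmetric.

An *$r$-step method* is a deterministic algorithm that receives $b$ and accesses the matrices only by calls $x\mapsto Wx$, $x\mapsto Tx$ and $y\mapsto R_ky$ on real vectors. The calls to the $R_k$ are grouped into $r$ steps, and all arguments in a step are chosen before any result of that step is seen. Products with $W$ and $T$, and arbitrary other computations, may be made before, between and after the steps. The total number of calls is bounded by some $N$ independent of $n$.

For example, TSCSP with inner PCG iterations is such a method, with one step per inner iteration. So are its Krylov accelerations. For the output $\tilde z$, define
$$E_r=\inf_{r\text{-step methods}}\ \ \sup_{n,\,W,\,T,\,R_1,\dots,R_m,\,b\neq0}\ \frac{\|z-\tilde z\|_M}{\|z\|_M}.$$
The maximum in (1.2) exists by Montel's theorem. Constant functions give $p>0$, and the maximum principle gives $p<1$.

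**The multipreconditioned scale-splitting (MPSS) method.** Let $V_0=\{0\}$ and $U_0=N_0=\operatorname{span}\{\operatorname{Re}b,\operatorname{Im}b\}$. For $j=1,\dots,r$, compute the real subspaces
$$V_j=V_{j-1}+\sum_{k=1}^mR_kN_{j-1},\qquad U_j=U_0+WV_j+TV_j,\qquad N_j=U_j\cap V_j^\perp .$$
Return the vector $z^{(r)}\in V_r+iV_r$ whose residual is orthogonal to $V_r$.

By (2.1), the compression of $H(a)$ to $V_j$ is invertible. Thus $z^{(r)}$ exists and, after complexification,
$$U_j=H(a)V_j\oplus N_j\qquad(a\in\mathbb D). \tag{2.3}$$
Each new direction in $V_j$ adds at most two to $U_j$, so (2.3) gives $\dim N_j\le2(m+1)^j$. Hence MPSS is an $r$-step method. It does not use the values of $\alpha_k$ or $\sigma_k$.

## 3. Convergence of the MPSS method

The residual of $z^{(j)}$ lies in $N_j+iN_j$. If $N_j=\{0\}$ for some $j\le r$, then $z^{(r)}=z$, so we exclude this case. Let the columns of $Q_j$ be a real basis of $N_j$, and put
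$$Q=[Q_0,\dots,Q_r],\qquad G(a)=Q^TH(a)^{-1}Q=\big(G_{lj}(a)\big)_{l,j=0}^r .$$

**Lemma 1.** *(a) For each $k$ there is a block diagonal SPD matrix $D_k$ with $G(a_k)\le D_k\le\kappa_kG(a_k)$.*

*(b) For every $a\in\mathbb D$, the matrix $G(a)$ is invertible and $J(a)=G(a)^{-1}$ is block tridiagonal.*

*Proof.* Since $N_j\subset U_{j+1}$, (2.3) gives $Q_j=H(a)X_j+Q_{j+1}C_j$, with the columns of $X_j$ in $V_{j+1}+iV_{j+1}$. For $l>j$ we have $Q_l^TX_j=0$, and so
$$G_{lj}=G_{l,j+1}C_j\qquad(l>j). \tag{3.1}$$
Let $C$ have the blocks $C_j$ in positions $(j+1,j)$ and zeros elsewhere.

(a) Suppose that $R_k$ is of type I, and scale it so that $H_k^{-1}\le R_k\le\kappa_kH_k^{-1}$. For $l>j$ we have $R_kN_j\subset V_l\perp N_l$. By symmetry, $D_k=Q^TR_kQ$ is block diagonal, and it has the required properties.

Suppose that $R_k$ is of type II. The claim does not depend on the bases, so take $a=a_k$ and $G_{jj}=I$ for all $j$. Then
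$$C_j=G_{j+1,j}=Q_{j+1}^T(H_k^{-1}-R_k)Q_j,$$
which gives $\|C\|_2\le\sigma_k$. By (3.1) and symmetry, $G=(I-C)^{-1}+(I-C)^{-T}-I$. For $c=(I-C)g$ it follows that
$$c^TGc=\|g\|_2^2-\|Cg\|_2^2,\qquad \|g\|_2-\|Cg\|_2\le\|c\|_2\le\|g\|_2+\|Cg\|_2 .$$
Hence $\kappa_k^{-1/2}I\le G\le\kappa_k^{1/2}I$, and we take $D_k=\kappa_k^{1/2}I$.

(b) By (a), $Q$ has full column rank. For $c\ne0$ and $x=H(a)^{-1}Qc$, (2.1) gives $c^*G(a)c=\overline{x^*H(a)x}\ne0$. So $G(a)$ is invertible.

By (3.1), $F=G(I-C)$ is block upper triangular. Thus $J=(I-C)F^{-1}$ is block upper Hessenberg. Since $J^T=J$, it is block tridiagonal. $\square$

**Theorem 1.** *Let $W,T$ be SPD, let $R_k$ be inner solvers with factors $\sigma_k\in(0,1)$, and put $\kappa_0=\kappa_1\big(\frac{1+|a_1|}{1-|a_1|}\big)^2$. For $r\ge1$, the MPSS iterate satisfies*
$$\|z-z^{(r)}\|_M\le\frac{6\kappa_0}{1-p}\,(r+1)\,p^r\,\|z\|_M .$$

*Proof.* We have $(1-|a_1|)^2M\le H_1\le(1+|a_1|)^2M$. By Lemma 1(a), the bases $Q_j$ can therefore be chosen so that $G(0)\le I\le\kappa_0G(0)$. This means that
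$$\|Q^Tx\|_2\le\|x\|_M,\qquad \|c\|_2^2\le\kappa_0\|Qc\|_{M^{-1}}^2 . \tag{3.2}$$
Given $v$, the vector $x=H(a)^{-1}QJ(a)v$ satisfies $Q^Tx=v$ and $x^*H(a)x=v^*J(a)v$. By (2.1), (2.2) and (3.2), every unit vector $v$ thus satisfies
$$\operatorname{Re}\frac{v^*J(a)v}{1-a^2}>0,\qquad \operatorname{Re}\,v^*J(iq)v\ge1-q^2. \tag{3.3}$$

Fix a unit vector $v$, and let $\Delta_\zeta=\operatorname{diag}(I,\zeta I,\dots,\zeta^rI)$. By Lemma 1(b),
$$y(a,\zeta):=v^*\Delta_\zeta J(a)\Delta_\zeta^{-1}v=y_{-1}(a)\zeta^{-1}+y_0(a)+y_1(a)\zeta,$$
with coefficients holomorphic in $\mathbb D$. For $|\zeta|=1$ the matrix $\Delta_\zeta$ is unitary. By (3.3), $y(a,\cdot)$ has no zeros on the unit circle and has winding number zero.

Consequently each of the polynomials $\zeta y(a,\zeta)$ and $\zeta y(a,1/\zeta)$ has exactly one zero in $\mathbb D$, counted with multiplicity. Call these zeros $\tau_-(a)$ and $\tau_+(a)$. Being simple, they are holomorphic in $a$. So $\tau_\pm\in\mathcal S$, and
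$$y(a,\zeta)=c(a)\big(1-\tau_+(a)\zeta\big)\big(1-\tau_-(a)/\zeta\big). \tag{3.4}$$

At $a=a_k$, the function $y$ is positive on the unit circle, so there it equals $c(a_k)|1-\tau_+(a_k)\zeta|^2$ and $\tau_-(a_k)=\overline{\tau_+(a_k)}$. Moreover $D_k^{-1}\le J(a_k)\le\kappa_kD_k^{-1}$, and $D_k$ commutes with $\Delta_\zeta$. Hence
$$\left(\frac{1+|\tau_\pm(a_k)|}{1-|\tau_\pm(a_k)|}\right)^2=\frac{\max_{|\zeta|=1}y(a_k,\zeta)}{\min_{|\zeta|=1}y(a_k,\zeta)}\le\kappa_k .$$
That is, $|\tau_\pm(a_k)|\le\sigma_k$ for every $k$. Both functions are admissible in (1.2), so $|\tau_\pm(iq)|\le p$.

The mean of $\log|y(iq,\cdot)|$ over the unit circle is $\log|c(iq)|$, so (3.3) gives $|c(iq)|\ge1-q^2$. For real $1\le\zeta<1/p$, (3.4) now yields
$$|y(iq,\zeta)|\ge(1-q^2)(1-p\zeta)(1-p).$$
This holds for all unit $v$, so the right-hand side is a lower bound for the smallest singular value of $\Delta_\zeta J(iq)\Delta_\zeta^{-1}$. The $(r,0)$ block of the inverse of this matrix is $\zeta^rG_{r0}(iq)$. If $p\le r/(r+1)$, the choice $\zeta=r/((r+1)p)$ gives
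$$\|G_{r0}(iq)\|_2\le\frac{3(r+1)p^r}{(1-q^2)(1-p)}. \tag{3.5}$$
If $p>r/(r+1)$, then $3p^r\ge1$, and (3.5) follows directly from (3.3).

Finally, let $e=z-z^{(r)}$, and write $b=Q_0c_0$ and $H(iq)e=Q_rc_r$. Then $Q_r^Te=Q_r^Tz=G_{r0}(iq)c_0$. By (2.2) and (3.2),
$$(1-q^2)\|e\|_M^2\le|(Q_r^Te)^*c_r|\le\|G_{r0}(iq)\|_2\,\kappa_0(1+q^2)^2\|z\|_M\|e\|_M .$$
Since $(1+q^2)^2/(1-q^2)^2\le2$, the theorem follows from (3.5). $\square$

## 4. The lower bound

We first construct a hard problem in a Hilbert space, and then transfer it to $\mathbb R^n$. Operators $\hat M$, $\hat K$ and $\hat H(a)$ are related to $\hat W,\hat T$ as in Sections 1 and 2.

**Lemma 2.** *Let $r\ge1$. There exist a real Hilbert space $\mathcal H$, bounded self-adjoint uniformly positive operators $\hat W,\hat T$, inner solvers $\hat R_k$ of the prescribed types and factors, and infinite-dimensional linear subspaces $\mathcal V_0\subset\mathcal V_1\subset\cdots$ with the following properties, where $\mathcal U_j=\hat W\mathcal V_j+\hat T\mathcal V_j$.*

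*(a) $\hat R_k\mathcal U_{j-1}\subset\mathcal V_j$ for all $k$ and $j\geq1$.*

*(b) $\mathcal U_j\cap\mathcal V_j^\perp=\mathcal V_j\cap\mathcal U_j^\perp=\{0\}$ for all $j$.*

*(c) For some nonzero $\hat b\in\mathcal U_0$, the solution of $\hat H(iq)\hat z=\hat b$ in the complexification of $\mathcal H$ satisfies $\|\hat z-v\|_{\hat M}\ge\frac12p^r\|\hat z\|_{\hat M}$ for all $v\in\mathcal V_r+i\mathcal V_r$.*

*Proof.* Let $\tau$ be extremal in (1.2), and let $\lambda<1$ be close to $1$. By Carathéodory's theorem, every function in $\mathcal S$ is a pointwise limit of finite Blaschke products [16, Theorem I.2.1]. Applying this to $\lambda\overline{\tau(\bar a)}$, we obtain a finite Blaschke product $B$ such that, with $w_k=B(a_k)$,
$$|w_k|<\sigma_k\quad(k=1,\dots,m),\qquad \frac{|B(-iq)|^r}{\sqrt{2(1+q^2)}}>\frac{p^r}2. \tag{4.1}$$

*A model on the circle.* Let $L$ be the complex $L^2$ space of the unit circle with normalized measure, regarded as a real Hilbert space. Let $\mathbb H^2\subset L$ be the Hardy space, and let $K_0$ be multiplication by $\operatorname{Re}\zeta$. For real $a$, the operator $1+a^2-2aK_0$ is multiplication by $|\zeta-a|^2$. Put
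$$V_j^0=(B^j\mathbb H^2)^\perp,\qquad U_j^0=(\zeta B^j\mathbb H^2)^\perp .$$
Both $I$ and $K_0$ map $\zeta B^j\mathbb H^2$ into $B^j\mathbb H^2$, so $V_j^0+K_0V_j^0\subset U_j^0$.

Let $R_k^0$ be multiplication by
$$\frac{|B-w_k|^2}{|\zeta-a_k|^2}\quad\text{(type I)},\qquad \frac{1-\bar w_kB}{|\zeta-a_k|^2}\quad\text{(type II)}.$$
Since $|B|=1$ on the circle, $R_k^0$ satisfies the condition of its type with $|w_k|$ in place of $\sigma_k$. For type II,
$$\overline{R_k^0}\,B=\zeta\,\frac{B-w_k}{(\zeta-a_k)(1-a_k\zeta)},$$
and for type I there is an additional factor $1-\bar w_kB$. In both cases this is $\zeta$ times a bounded holomorphic function. So the adjoint of $R_k^0$ maps $B^j\mathbb H^2$ into $\zeta B^{j-1}\mathbb H^2$, and therefore $R_k^0U_{j-1}^0\subset V_j^0$.

For the right-hand side $1$, the solution at $a=iq$ has real and imaginary parts $\operatorname{Re}f$ and $\operatorname{Im}f$, where
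$$f=\frac1{(1-iq\zeta)(1-iq\bar\zeta)}=\frac1{1+q^2}\sum_{l\in\mathbb Z}(iq)^{|l|}\zeta^l,\qquad \|f\|^2=\frac1{1-q^4}.$$
The function $g=B^r/(1-iq\zeta)$ is orthogonal to $V_r^0$. It satisfies $\|g\|^2=1/(1-q^2)$ and $|\int g\bar f|=|B(-iq)|^r/(1-q^4)$. Since $V_r^0$ is a complex subspace, all $v,v'\in V_r^0$ satisfy
$$\|\operatorname{Re}f-v\|^2+\|\operatorname{Im}f-v'\|^2\ge\tfrac12\|f-v-iv'\|^2\ge\frac{|B(-iq)|^{2r}}{2(1+q^2)}\|f\|^2. \tag{4.2}$$

*A perturbation giving (b).* Let $\mathcal H$ consist of the square-summable sequences $(v_1,v_2,\dots)$ in $L$. Let $S_0$ and $S_1$ be the isometries that move entry $l$ to positions $2l$ and $2l+1$, respectively. With $K_0$ and $\hat R_k:=R_k^0$ acting entrywise, set
$$\hat M=(1+5\epsilon)I+\epsilon(S_0+S_0^*),\qquad \hat K=K_0+\epsilon(S_1+S_1^*),\qquad\epsilon>0 .$$
Then $\hat M\pm\hat K\ge\epsilon I$, so $\hat W$ and $\hat T$ are uniformly positive.

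Let $\mathcal V_j$ consist of the finitely supported sequences in $V_j^0$. The elements of $\mathcal U_j=\hat M\mathcal V_j+\hat K\mathcal V_j$ are finitely supported with entries in $U_j^0$. This gives (a).

Let $u=\hat Mv+\hat Kv'\neq0$ with $v,v'\in\mathcal V_j$, and let $l$ be the largest index with $(v_l,v_l')\ne0$. Then $u_{2l}=\epsilon v_l$ and $u_{2l+1}=\epsilon v_l'$. These entries lie in $V_j^0$ and are not both zero, so $u\notin\mathcal V_j^\perp$. The other half of (b) follows from $\langle\hat Mv,v\rangle>0$ for $v\neq0$.

The functions $\bar\zeta$ and $\bar\zeta^2$ lie in $V_0^0$, so
$$\hat b=2\hat K(\bar\zeta,0,\dots)-\hat M(\bar\zeta^2,0,\dots)\in\mathcal U_0 .$$
As $\epsilon\to0$, we have $\hat b\to(1,0,\dots)$, $\hat M\to I$ and $\hat K\to K_0$ in norm. The inequalities (4.1) are strict. For small $\epsilon$, therefore, the $\hat R_k$ have factors $\sigma_k$, and (c) follows from (4.2). For type I we obtain, more precisely,
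$$(1-\sigma_k)^2\hat R_k^{-1}\le\hat H(a_k)\le(1+\sigma_k)^2\hat R_k^{-1}. \tag{4.3}$$
This completes the proof. $\square$

**Theorem 2.** *Consider a deterministic $r$-step method making at most $N$ calls. For every $n\ge2N+5$ and every nonzero $b\in\mathbb R^n$, there are SPD matrices $W,T$ and inner solvers of the prescribed types and factors $\sigma_k\in(0,1)$ for which its output satisfies*
$$\|z-\tilde z\|_M\ge\tfrac12p^r\|z\|_M .$$
*Consequently (1.3) holds, and $\lim_{r\to\infty}E_r^{1/r}=p$.*

*Proof.* We answer the calls first and define the matrices afterwards. After $j$ steps we maintain subspaces $X,Y\subset\mathbb R^n$ and injective linear maps $\phi:X\to\mathcal V_j$ and $\psi:Y\to\mathcal U_j$ such that
$$y^Tx=\langle\psi y,\phi x\rangle\qquad(x\in X,\ y\in Y). \tag{4.4}$$
Initially $X=\{0\}$, $Y=\mathbb Rb$ and $\psi b=\hat b$. Two extensions preserve injectivity and (4.4).

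(E1) *Any $x\notin X$ can be added to $X$, with $\phi x\in\mathcal V_j$.* By Lemma 2(b), a basis of $\psi Y$ defines linearly independent functionals on $\mathcal V_j$. So the vectors $v\in\mathcal V_j$ with $\langle\psi y,v\rangle=y^Tx$ for all $y\in Y$ form a nonempty infinite-dimensional affine space. Choose $\phi x$ in it, outside $\phi X$.

(E2) *If $\dim X+\dim Y<n$, any $v\in\mathcal H\setminus\phi X$ can be added to the range of $\phi$.* The vectors $x$ with $y^Tx=\langle\psi y,v\rangle$ for all $y\in Y$ form an affine space of dimension $n-\dim Y>\dim X$. Choose $x$ in it, outside $X$, and set $\phi x=v$.

The same two extensions are available for $\psi$, with $\mathcal U_j$ in place of $\mathcal V_j$.

To answer a call $Wx$, put $x$ into $X$ by (E1). Then put $\hat W\phi x\in\mathcal U_j$ into the range of $\psi$ by (E2), and return $\psi^{-1}\hat W\phi x$. Calls to $T$ are treated in the same way.

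At step $j$, first put all its arguments $y$ into $Y$ by (E1), with $\psi y\in\mathcal U_{j-1}$. By Lemma 2(a), the vectors $\hat R_k\psi y$ lie in $\mathcal V_j$. For each call, put this vector into the range of $\phi$ by (E2), and return $\phi^{-1}\hat R_k\psi y$.

When the method stops, $\dim X+\dim Y\le2N+1$. Add $\operatorname{Re}\tilde z$ and $\operatorname{Im}\tilde z$ to $X$ by (E1), so that $\phi\tilde z\in\mathcal V_r+i\mathcal V_r$. We now drop the requirement $\phi X\subset\mathcal V_r$, which the extensions of $\phi$ do not use. Add the real and imaginary parts of $\hat z$ to the range of $\phi$ by (E2); this is possible since $n\ge2N+5$. Finally, extend $\phi$ to $\mathbb R^n$ by (E1).

By (4.4), $\phi^*\psi y=y$ on $Y$. Hence
$$W=\phi^*\hat W\phi,\qquad T=\phi^*\hat T\phi$$
are SPD matrices that reproduce all the products returned.

For type I, put $R_k=(\phi^*\hat R_k^{-1}\phi)^{-1}$, which inherits (4.3). If $\phi x=\hat R_k\psi y$, then $R_k^{-1}x=\phi^*\psi y=y$. So $R_k$ reproduces the answers.

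For type II, define $R_k=\phi^{-1}\hat R_k\psi$ on the span $Y_k$ of its arguments. Let $y\in Y_k$ and $\hat x=\hat H(a_k)^{-1}\psi y$. Then $\phi H_k^{-1}y$ is the $\hat H(a_k)$-orthogonal projection of $\hat x$ onto the range of $\phi$. If $d$ is the distance between these two vectors in that norm, then
$$d^2+\|H_k^{-1}y-R_ky\|_{H_k}^2=\|\hat x-\hat R_k\psi y\|_{\hat H(a_k)}^2\le\sigma_k^2\big(d^2+\|H_k^{-1}y\|_{H_k}^2\big).$$
Thus $\|H_k^{-1}y-R_ky\|_{H_k}\le\sigma_k\|H_k^{-1}y\|_{H_k}$ on $Y_k$. Setting $R_k=H_k^{-1}$ on the $H_k^{-1}$-orthogonal complement of $Y_k$ gives a solver of type II.

On these matrices the method makes the same calls and returns $\tilde z$. Since $\phi^*\hat H(iq)\hat z=\phi^*\hat b=b$, the exact solution satisfies $\phi z=\hat z$. As $\|x\|_M=\|\phi x\|_{\hat M}$, Lemma 2(c) gives the lower bound. The last assertion follows with Theorem 1. $\square$

By (4.3), the lower bound persists when the method is told an interval of endpoint ratio $\kappa_k$ containing the eigenvalues of $R_kH_k$, for each solver of type I.

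Bounds on the eigenvalues of $W^{-1}T$, which are used in [1] to tune $\alpha$, can also be included. Suppose that their arctangents lie in $(\varphi-\theta,\varphi+\theta)\subset(0,\pi/2)$, and take
$$M=\cos\varphi\,W+\sin\varphi\,T,\qquad K=\cot\theta\,(\sin\varphi\,W-\cos\varphi\,T),\qquad q=\tan(\theta/2).$$
The hypothesis is equivalent to $-M<K<M$. With $H(a)=(1+a^2)M-2aK$, the matrix $A$ is a multiple of $H(iq)$, and $\alpha_kW+T$ is a positive multiple of $H(a_k)$ for some $a_k\in(-1,1)$. Both proofs apply to these $q$ and $a_k$, with $(M\pm K)/2$ in place of $W$ and $T$.

## 5. The optimal factor for one, two and many matrices

We return to arbitrary SPD pairs, so that $q=\sqrt2-1$. Let all $\sigma_k=\sigma$ and $\kappa_k=\kappa$, and write
$$p=\frac{\Lambda-1}{\Lambda+1}.$$
For comparison, the factor $\sigma$ of a real subsystem corresponds to $\Lambda=\sqrt\kappa$.

**Theorem 3.** *Let $\kappa>1$.*

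*(a) For one matrix $\alpha_1W+T$,*
$$\Lambda=\frac{1+d}{1-d}\sqrt\kappa,\qquad d=\sqrt{\frac{a_1^2+q^2}{1+a_1^2q^2}} .$$
*The best parameter is $\alpha_1=1$, which gives $\Lambda=(1+\sqrt2)\sqrt\kappa$.*

*(b) For the TSCSP pair $\alpha W+T$, $W+\alpha T$ with $0<\alpha<1$, put*
$$\vartheta=\arcsin\frac{1-\alpha}{1+\alpha},\quad u=\frac{\sqrt2}{\cos\vartheta},\quad v=\frac1{\sin\vartheta},\quad w=\sqrt{u^2+v^2},\quad c=\frac{\kappa+1}{2\sqrt\kappa},\quad h=\frac{\kappa-1}{2\sqrt\kappa}.$$
*Then*
$$\Lambda=\begin{cases}cu+hw,&\text{if } hv\le(cw+hu)\tan\vartheta,\\[1mm] (1+\sqrt2)\big(c\cos\vartheta+\sqrt{c^2\cos^2\vartheta-1}\big),&\text{otherwise.}\end{cases}$$

*(c) The infimum of $p$ over all finite sets of parameters $\alpha_k>0$ is $\sqrt\sigma$. This corresponds to $\Lambda=\sqrt\kappa+\sqrt{\kappa-1}$.*

*Proof.* (a) The number $d$ is the pseudohyperbolic distance from $a_1$ to $iq$. The Schwarz–Pick lemma gives $p\le(d+\sigma)/(1+d\sigma)$, and an automorphism of $\mathbb D$ attains this value. The distance $d$ is smallest at $a_1=0$.

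(b) The nodes are $\pm\tan(\vartheta/2)$. Rotate an extremal $\tau$ so that $\tau(iq)=p$, and average it with $\overline{\tau(-\bar a)}$. The result is still extremal, and it is real on the imaginary axis. Define
$$F(s)=\frac{1+\tau(a)}{1-\tau(a)},\qquad a=i\,\frac{s-1}{s+1}.$$
Then $F$ maps the right half-plane into itself and is real for $s>0$. Also $\Lambda=F(1+\sqrt2)$. The constraints say that $F(e^{i\vartheta})$ lies in the closed disc $\mathcal D$ with centre $c$ and radius $h$.

By the Herglotz representation,
$$F(s)=\xi_0s+\frac{\eta_0}s+\int_{(0,\infty)}\frac{s\,d\nu(t)}{s^2+t},$$
where $\xi_0,\eta_0\ge0$ and $\nu$ is a positive measure with $\int(1+t)^{-1}d\nu<\infty$. Put $x_1=e^{2i\vartheta}$. For $t>0$,
$$\frac x{x+t}=\frac{tx+1}{|x_1+t|^2}-\frac{t(x-x_1)(x-\bar x_1)}{(x+t)|x_1+t|^2}.$$
Set $x=s^2$, divide by $s$ and integrate. We obtain $\xi,\eta\ge0$ such that $F(s)=\xi s+\eta/s$ at $s=e^{\pm i\vartheta}$, while $F(s)\le\xi s+\eta/s$ for $s>0$. Each nonzero function $\xi s+\eta/s$ of this kind maps the right half-plane into itself. Therefore
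$$\Lambda=\max\{(\sqrt2+1)\xi+(\sqrt2-1)\eta:\ \xi,\eta\ge0,\ \ \xi e^{i\vartheta}+\eta e^{-i\vartheta}\in\mathcal D\}.$$

In terms of $x+iy=\xi e^{i\vartheta}+\eta e^{-i\vartheta}$, the objective is $ux+vy$, and the sign conditions read $|y|\le x\tan\vartheta$. The maximizer over $\mathcal D$ alone is $c+h(u+iv)/w$. If it satisfies the sign conditions, we get the first formula. Otherwise the maximum has $\xi\eta=0$, and by symmetry of $\mathcal D$ it has $\eta=0$. Then $\xi$ is the larger root of $\xi^2-2c\xi\cos\vartheta+1=0$, which gives the second formula.

(c) Let $\omega(a)=1-\frac2\pi\arg\frac{1+a}{1-a}$. This function is positive and harmonic in $\mathbb D$. It equals $1$ on $(-1,1)$, vanishes on the open upper semicircle, and satisfies $\omega(iq)=\frac12$. There is a $\tau\in\mathcal S$ with $|\tau|=\sigma^\omega$, and it is admissible for every set of nodes. Hence $p\ge\sqrt\sigma$.

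Conversely, take increasing finite sets of nodes whose union is dense in $(-1,1)$. A subsequence of their extremal functions converges locally uniformly to some $\tau\in\mathcal S$ with $|\tau|\le\sigma$ on $(-1,1)$. The two-constants theorem in the upper half-disc gives $|\tau(iq)|\le\sigma^{\omega(iq)}=\sqrt\sigma$. $\square$

The blocks of MPSS grow with $r$. By Theorem 1, restarting after a sufficiently long fixed cycle attains any factor larger than $p$ with bounded blocks. For a single SPD preconditioner of $W+T$ with known spectral bounds, one complex vector per step is enough.

**Theorem 4.** *Let $P\le W+T\le\kappa P$, with $P$ SPD and $\kappa>1$ known, and let $\Lambda=(1+\sqrt2)\sqrt\kappa$. There is a recurrence for (1.1) that stores a fixed number of vectors, applies $P^{-1}$ to one complex vector per step, and has relative error at most $C_\kappa p^r$ in the $M$-norm after $r$ steps.*

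*Proof.* Let $s(\zeta)=(1+\zeta)/(1-\zeta)$ and $\gamma=q/2$, so that $(1+\gamma)/\gamma=3+2\sqrt2=\Lambda^2/\kappa$. For $|\lambda|=1$, put
$$\mathcal L(\zeta)=s(\lambda\zeta)W+s(\bar\lambda\zeta)T+\gamma s(\zeta)(M-P)+(1+\gamma)s(-\zeta)(\kappa P-M).$$
Its Hermitian part is positive definite in $\mathbb D$, and $\mathcal L(0)=\nu P$ with $\nu=(1+\gamma)\kappa-\gamma$. At $\zeta=p$ the terms in $P$ cancel, leaving
$$\mathcal L(p)=\beta W+\bar\beta T,\qquad \beta=s(\lambda p)+\gamma\Lambda-(1+\gamma)/\Lambda .$$

As $\lambda$ varies, $\beta$ describes the circle with diameter $(\Lambda-\Lambda^{-1})[\gamma,1+\gamma]$. The ratio of the endpoints is $(1+\sin\frac\pi4)/(1-\sin\frac\pi4)$, so this circle touches the ray of argument $-\pi/4$. Choose $\lambda$ to give the point of contact. Then $\mathcal L(p)=\beta A$.

Write $\mathcal L(\zeta)^{-1}b=\sum_jx_j\zeta^j$, so that $z=\beta\sum_jp^jx_j$. Comparing coefficients gives $\nu Px_0=b$ and
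$$\nu Px_j=-2\sum_{l=1}^j\big[\lambda^lW+\bar\lambda^lT+\gamma(M-P)+(-1)^l(1+\gamma)(\kappa P-M)\big]x_{j-l}.$$
The right-hand side is updated with four running sums. Products with $P$ are unnecessary, because each $Px_j$ is already known.

The function $\nu P^{1/2}\mathcal L(\zeta)^{-1}P^{1/2}$ has positive Hermitian part and equals $I$ at $0$. By Carathéodory's inequality, its Taylor coefficients have norm at most $2$. Hence $\|x_j\|_P\le2\|b\|_{P^{-1}}/\nu$. Using $\nu\ge\kappa$ and $\|b\|_{M^{-1}}\le\|z\|_M$, we get $\|x_j\|_M\le2\|z\|_M$. The partial sum over $j<r$ therefore has relative error at most $2|\beta|p^r/(1-p)$. $\square$

## 6. Examples

**Example 1.** Take the TSCSP pair with $\alpha=1/4$. Then $\tan\vartheta=3/4$, $u=5\sqrt2/4$, $v=5/3$ and $w=5\sqrt{34}/12$. Since $h<c$ and $v<\frac34(u+w)$, the first case of Theorem 3(b) applies for all $\kappa>1$, and
$$\Lambda=\frac{w+u}2\sqrt\kappa-\frac{w-u}{2\sqrt\kappa}\approx2.099\sqrt\kappa-\frac{0.331}{\sqrt\kappa}.$$
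Table 1 evaluates the formulas of Theorem 3. Since $\log(1/p)\sim2/\Lambda$, its last column is the number of steps per correct digit for large $\kappa$, relative to PCG on a real subsystem.

*Table 1. Convergence factors per step.*

| Problem and available solvers | $\kappa=4$ | $\kappa=9$ | $\kappa=100$ | $\lim\Lambda/\sqrt\kappa$ |
|---|---|---|---|---|
| Real subsystem, PCG | 0.333 | 0.500 | 0.818 | 1 |
| (1.1), solver for $W+T$ | 0.657 | 0.757 | 0.920 | 2.414 |
| (1.1), TSCSP pair with $\alpha=1/4$ | 0.603 | 0.722 | 0.909 | 2.099 |
| (1.1), infimum over all parameter sets | 0.577 | 0.707 | 0.905 | 2 |

For large $\kappa$, this pair saves about 13% of the parallel steps needed with the best single matrix. No other set of parameters, however large, saves another 5%.

**Example 2.** The TSCSP recurrence itself can diverge with solvers of type II. Take $n=1$, $W=1$ and $T=\mu$, and multiply each exact residual correction by $1+\sigma$.

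The exact error factor $g$ of a half-step is purely imaginary. The inexact factor $-\sigma+(1+\sigma)g$ therefore has modulus at least $(1+\sigma)|g|$. A full iteration multiplies the modulus of the error by at least
$$(1+\sigma)^2\left|\frac{(\mu-\alpha)(1-\alpha\mu)}{(\mu+\alpha)(1+\alpha\mu)}\right| .$$
For any $\alpha>0$ and $\sigma\in(0,1)$, this exceeds $1$ when $\mu$ is small. With solvers of the same quality, MPSS has convergence factor at most $p<1$ for all SPD pairs.

## 7. Conclusion

For SPD matrices $W,T$ and fixed linear inner solvers with factors in $(0,1)$, the optimal worst-case convergence factor per parallel step of a deterministic method is the number $p$ in (1.2). We evaluated it for the SCSP matrix and, with equal factors, for the TSCSP pair. With solvers of equal factor $\sigma$, no choice of parameters gives less than $\sqrt\sigma$. Asymptotically, the complex system thus needs at least twice as many steps in the worst case as a real subsystem, and the constant two is sharp.

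The lower bound does not cover randomized methods or exact inner solves. We also do not know whether, for $m\ge2$, the factor $p$ can be attained by applying each solver to only one complex vector per step.
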